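# An area law for the information gain of the Matérn kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the information lost when a Gaussian process on $[0,1]^d$ is replaced by independent processes on the elements of a dyadic cover, as in $\pi$-GP-UCB. For the Matérn kernel and any $T$ inputs with information gain $\gamma$, a randomly shifted cover with $m$ elements loses $O(m^{1/d}\gamma^{1-1/d}+m\log T)$ in expectation, and neither term can be improved. Splitting every element whose information gain exceeds $\tau$ loses a vanishing fraction of $\gamma$ once $\tau/\log^2T\to\infty$, and this threshold is sharp. We also determine the information gain of every design up to a constant factor, and extend the splitting guarantee to isotropic kernels that are positive definite in dimension $d+1$.

## 1 Introduction

We consider Gaussian process regression on $\mathcal X=[0,1]^d$ with unit noise variance. The complexity of a sequence of inputs with kernel matrix $K$ is commonly measured by its information gain,
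$$\gamma=\tfrac12\log\det(I+K),$$
which controls regret in both prediction and bandit optimisation (Seeger et al., 2008; Srinivas et al., 2010).

The $\pi$-GP-UCB algorithm of Janz et al. (2020) splits $\mathcal X$ into a cover $\mathcal A$ of cubes and fits an independent regressor on each. Writing $\gamma^A$ for the information gain of the inputs in $A$, their bound on $\gamma$ rests on the principle
$$\gamma\le\sum_{A\in\mathcal A}\gamma^A .$$
We ask how much is lost in this inequality. The difference between its two sides, which we call the *excess* $\mathcal E(\mathcal A)$, is the Kullback–Leibler divergence between the full model and the partitioned one. It therefore measures exactly what the cover discards.

Existing bounds on information gain do not resolve this difference. For the Matérn kernel with smoothness $\nu$, the largest possible $\gamma$ is now known to be $\Theta(T^{d/(2\nu+d)})$ (Janz et al., 2026). This is a worst case over inputs, and it holds up to a constant factor, whereas the excess may be of lower order than $\gamma$.

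Our main contribution is an area law that holds for every configuration of inputs, however clustered. If the dyadic grid is shifted at random, any cover with at most $m$ elements satisfies
$$\mathbb E\,\mathcal E(\mathcal A)=O\big(m^{1/d}\gamma^{1-1/d}+m\log T\big).$$
The first term is the area of the cuts that divide a cube of volume $\gamma$ into $m$ equal cubes.

Janz et al. (2020) close by suggesting that elements be split according to their actual information gain. We show that this rule makes their inequality an asymptotic equality, find the threshold at which it does so, and show that splitting by counts does not share this property.

## 2 Background

**Information gain.** Fix $T\ge3$. A *design* is a non-empty sequence of at most $T$ points of $\mathcal X$, with repetitions allowed, and $N_A$ is the number of its points in $A$. For a positive semidefinite kernel $h$, possibly complex, let $H^A$ be its matrix on those points and put
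$$\gamma^A(h)=\tfrac12\log\det(I+H^A).$$
We omit $A$ when $A=\mathcal X$, and omit $h$ when it is the model kernel $k$. The quantity $\gamma^A(h)$ is increasing in $A$ and, by Fischer's inequality, subadditive in $A$.

Write $g\preceq h$ if $h-g$ is positive semidefinite, and define
$$\gamma(h\mid g)=\gamma(g+h)-\gamma(g)=\tfrac12\log\det\big(I+H^{1/2}(I+G)^{-1}H^{1/2}\big).$$
This is increasing in $h$ and decreasing in $g$, and hence subadditive in $h$. Also, $\gamma(ah\mid g)\le a\gamma(h\mid g)$ for $a\ge1$. If $h(x,y)=\int\psi(x)\overline{\psi(y)}\,\mu(d\psi)$ on $\mathcal X$, bounding the log-determinant by the trace gives
$$\gamma(h\mid g)\le\tfrac12\int\min\Big\{\sum_t|\psi(x_t)|^2,\ \|\psi\|_g^2\Big\}\,\mu(d\psi),\tag{1}$$
where $\|\cdot\|_g$ is the RKHS norm. The second bound uses $\Phi^*(I+\Phi\Phi^*)^{-1}\Phi\preceq I$ for the evaluation map $\Phi$ of that RKHS.

**Dyadic covers.** For a shift $\xi\in[0,1)^d$, the cubes of *level* $l$ are
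$$\mathcal D_l^\xi=\{-\xi+2^{-l}(z+[0,1)^d):z\in\mathbb Z^d\}.$$
Let $\mathcal D^\xi=\bigcup_{l\ge0}\mathcal D^\xi_l$, and omit $\xi$ when it is zero. A *cover* is a partition obtained from the root $-\xi+[0,2)^d\supset\mathcal X$ by finitely many splits of a cube into its $2^d$ children. We write $\rho_Q$ for the side of $Q$, and $wQ$ for the closed concentric cube of side $w\rho_Q$. Expectations are over a uniform $\xi$, with the design fixed.

**Excess.** Let $K_0$ be $K$ with all entries between different elements of $\mathcal A$ set to zero. Since $(I+K_0)^{-1}(K-K_0)$ has zero trace,
$$\mathcal E(\mathcal A):=\sum_{A\in\mathcal A}\gamma^A-\gamma=\mathrm{KL}\big(\mathcal N(0,I+K)\,\|\,\mathcal N(0,I+K_0)\big).$$
Refining the cover cannot decrease the excess. By data processing, transforming or deleting observations separately within each element cannot increase it.

**Matérn kernel family.** Except in Theorem 4 and its proof, $k$ is the Matérn kernel with parameters $\nu,\ell>0$ and $k(x,x)=1$. Its spectral density is proportional to $\langle\omega\rangle^{-2\nu-d}$, where $\langle\omega\rangle=(\ell^{-2}+\|\omega\|^2)^{1/2}$. For any kernel with spectral density $\lambda$, the squared RKHS norm of $f$ is a fixed multiple of $\int|\hat f|^2/\lambda$.

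Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,\nu,\ell$ and may change between lines.

## 3 Main contribution

**Splitting rules.** We study two covers, each built by splitting for as long as some element meets a condition.

*Count rule.* Split $A$ if $N_A\rho_A^{2\nu}>1$, and call the result $\mathcal A_{\rm count}$. Up to an offset of one in the count, this is the rule of Janz et al. (2020) with their exponent $b$ set to $1/(2\nu)$.

*Information rule.* Split $A$ if $\gamma^A>\tau$, and call the result $\mathcal A_\tau$.

**Properties of the covers.** The size of the first cover determines the information gain.

**Theorem 1.** *For every design and every shift,*
$$\gamma\ \asymp\ S^\xi:=\sum_{Q\in\mathcal D^\xi}\min\{1,N_Q\rho_Q^{2\nu}\}\ \asymp\ |\mathcal A_{\rm count}|.$$

**Corollary 1.** *Suppose a non-empty set $\mathcal Z\subset\mathcal X$ meets $M_l$ cubes of $\mathcal D_l$. The maximum information gain of $T$ points in $\mathcal Z$ is $\asymp\sum_{l\ge0}\min\{M_l,4^{-\nu l}T\}$.*

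The constants are uniform in $\mathcal Z$, and $\mathcal Z=\mathcal X$ recovers the rate of Janz et al. (2026). Our main result bounds the excess.

**Theorem 2 (area law).** *(a) For every design, and every cover that depends measurably on $\xi$ and has at most $m$ elements,*
$$\mathbb E\,\mathcal E(\mathcal A)\le C\big(m^{1/d}\gamma^{1-1/d}+m\log(2+T/m)\big).$$
*(b) Let $d\ge2$ and let $R$ be a power of two. There is a design with $\gamma\asymp R^d$ such that, for every shift and whenever $4\le2^j\le cR$, the cover by the $m=2^{(j+1)d}$ cubes of level $j$ has excess at least $c\,m^{1/d}\gamma^{1-1/d}$.*

**Theorem 3.** *There is a constant $C_0$ such that the following hold for $\tau\ge C_0\log T$.*

*(a) For every design,*
$$\mathbb E\,\mathcal E(\mathcal A_\tau)\le C\gamma\left[\Big(\frac{\log T}{\tau}\Big)^{1/d}+\frac{\log^2T}{\tau}\right].$$
*(b) If $T$ is large and $\tau\le\log^3T$, some design has $\mathbb E\,\mathcal E(\mathcal A_\tau)\ge c\gamma\log^2T/\tau$.*

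For such thresholds, therefore, $\mathbb E\sum_A\gamma^A=(1+o(1))\gamma$ uniformly over designs if and only if $\tau/\log^2T\to\infty$.

**Other kernels.** The information rule makes sense for any kernel. Let $k(x,y)=\kappa(\|x-y\|)$, with $\kappa$ continuous and $\kappa(0)=1$. Let $J$ be the least positive integer with $1-\kappa(2^{-J})\le1/T$, and put $L=J+\log T$. For Hölder continuous $\kappa$, we have $L=O(\log T)$.

**Theorem 4.** *The following hold with constants depending only on $d$.*

*(a) Suppose $\kappa(\|x-y\|)$ is positive semidefinite on $\mathbb R^{d+1}$. If $0<\eta<1$ and $\tau\ge(L/\eta)^C$, then $\mathbb E\,\mathcal E(\mathcal A_\tau)\le\eta\gamma$ for every design.*

*(b) Let $d\ge2$ and $T=R^d$, with $R\ge2$ an integer. There is an isotropic kernel on $\mathbb R^d$ with $L\le C\log T$, and a design with $\gamma\le CT^{1-1/d}\log^{d+1}T$, such that every partition into sets with $\gamma^A\le\tau$ has $\sum_A\gamma^A\ge cT\tau^{-1/(d-1)}$.*

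Part (a) includes the squared exponential, rational quadratic and powered exponential kernels, and their mixtures. Part (b) shows that the extra dimension is necessary, even if elements may have arbitrary shapes.

**Practical considerations.** Under the Gaussian process model, $\gamma$ is the expected cumulative log-loss regret of the full regressor against the true function. The same regret for the partitioned regressor is $\sum_A\gamma^A$. Theorems 3 and 4 thus show that independent models of polylogarithmic information gain predict as well as the full model, to first order.

Theorem 1 is deterministic, so it also applies to inputs chosen by a bandit algorithm. It estimates $\gamma$ within a constant factor in $O(T\log T)$ operations, without evaluating the kernel.

## 4 Proof of results

We use three lemmas, proven in Sections 4.1–4.3. The first divides the kernel into local pieces, each of which carries a bounded amount of information.

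**Lemma 1.** *There are positive semidefinite kernels $k_*$ and $(k_Q)_{Q\in\mathcal D}$ with sum $k$, such that $k_Q$ vanishes outside $3Q\times3Q$ and, for every set $A$ and every $\mathcal Q\subset\mathcal D$,*
$$\gamma^A-\gamma^A\Big(\sum_{Q\in\mathcal D\setminus\mathcal Q}k_Q\Big)\le C+C\sum_{Q\in\mathcal Q}\min\{1,N_{A\cap3Q}\,\rho_Q^{2\nu}\}.$$

**Lemma 2.** *The set $\mathcal T=\{Q\in\mathcal D^\xi:N_Q\rho_Q^{2\nu}>1\}$ satisfies $|\mathcal T|\le C\gamma$.*

Say that $A$ *cuts* a set if that set meets both $A$ and its complement.

**Lemma 3.** *Let $w\ge1$, and let $q_Q\in[0,1]$, for $Q\in\mathcal D$, be independent of $\xi$. For a cover with at most $m$ elements and any integer $p\ge0$,*
$$\mathbb E\sum_{A\in\mathcal A}\ \sum_{\substack{Q:\ \rho_Q\le\rho_A\\ A\text{ cuts }wQ}}q_Q\le C_dw^{d+1}\Big(m\sum_{i=0}^p2^{i(d-1)}+2^{-p}\sum_Qq_Q\Big).$$

*Proof of Theorem 1.* For $Q\in\mathcal D_l$, the cube $3Q$ meets boundedly many cubes of $\mathcal D_l^\xi$, and conversely. Since $\min\{1,\cdot\}$ is subadditive,
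$$\sum_{Q\in\mathcal D}\min\{1,N_{3Q}\rho_Q^{2\nu}\}\le CS^\xi.\tag{2}$$
As $S^\xi\ge1$, Lemma 1 with $\mathcal Q=\mathcal D$ gives $\gamma\le CS^\xi$.

The count rule splits exactly the root and the cubes of $\mathcal T$, so $|\mathcal A_{\rm count}|\asymp1+|\mathcal T|$. By Lemma 2 and $\gamma\ge\frac12\log2$, this is at most $C\gamma$.

Every occupied cube of $\mathcal D^\xi\setminus\mathcal T$ lies in some $A\in\mathcal A_{\rm count}$, and
$$\sum_{Q\subseteq A}N_Q\rho_Q^{2\nu}=\frac{N_A\rho_A^{2\nu}}{1-4^{-\nu}}\le C.$$
Hence $S^\xi\le|\mathcal T|+C|\mathcal A_{\rm count}|\le C|\mathcal A_{\rm count}|$, which closes the chain of inequalities. ∎

*Proof of Corollary 1.* Level $l$ contributes at most $\min\{M_l,4^{-\nu l}T\}$ to $S^0$, which gives the upper bound.

For the lower bound, let $j$ be the first level with $2M_j4^{\nu j}>T$. Spread $T$ points of $\mathcal Z$ evenly over the $M_j$ cubes of that level. Each receives at most $3\cdot4^{\nu j}$ points, so
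$$S^0\ge4^{-\nu j}T/3\ge c\sum_{l\ge j}4^{-\nu l}T.$$
If $j\ge1$, we may instead place $\lceil4^{\nu(j-1)}\rceil$ points in each of the $M_{j-1}$ cubes of level $j-1$, which gives $S^0\ge\sum_{l<j}M_l$. Take the better of the two designs. ∎

*Proof of Theorem 2(a).* Let $g$ be the sum of those $k_Q$ for which $3Q$ lies in a single element of $\mathcal A$. Then $g\preceq k$ and its matrix is block diagonal, so
$$\sum_A\gamma^A(g)=\gamma(g)\le\gamma.$$
On $A\times A$, the kernel $g$ equals the sum of all $k_Q$ for which $A$ does not cut $3Q$. Lemma 1 therefore gives
$$\mathcal E(\mathcal A)\le\sum_A\big(\gamma^A-\gamma^A(g)\big)\le Cm+C\sum_A\ \sum_{Q:\,A\text{ cuts }3Q}\min\{1,N_{A\cap3Q}\rho_Q^{2\nu}\}.$$

For a given $A$, each level has boundedly many terms with $\rho_Q>\rho_A$. These total at most
$$C\sum_{l\ge0}\min\{1,4^{-\nu l}N_A\}\le C\log(1+N_A).$$
By Jensen's inequality, their sum over $A$ is at most $Cm\log(1+T/m)$.

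For the remaining terms, apply Lemma 3 with $w=3$ and $q_Q=\min\{1,N_{3Q}\rho_Q^{2\nu}\}$. By (2) and Theorem 1, $\sum_Qq_Q\le C\gamma$. Choose $p$ with
$$2^p\le\max\{1,(\gamma/m)^{1/d}\}<2^{p+1}.$$
The resulting bound is $C(m+m^{1/d}\gamma^{1-1/d})$ if $d\ge2$, and $Cm\log(2+\gamma/m)$ if $d=1$. Since $\gamma\le T$, both suffice. ∎

*Proof of Theorem 3(a).* If $\gamma\le\tau$, the root is not split and the excess is zero. Assume $\gamma>\tau$.

Apply Theorem 1 to the points in a cube $A\in\mathcal D_j^\xi$. The ancestors of $A$ contribute at most $\sum_l\min\{1,4^{-\nu l}T\}\le C\log T$, so
$$\gamma^A\le C\log T+CS_A,\qquad S_A=\sum_{Q\in\mathcal D^\xi,\,Q\subseteq A}\min\{1,N_Q\rho_Q^{2\nu}\}.$$
For $C_0$ large enough, a split cube thus has $S_A\ge c\tau$.

The sum of $S_A$ over one level is at most $S^\xi\le C\gamma$, so each level has at most $C\gamma/\tau$ split cubes. Since $S_A\le C4^{-\nu j}T$, only $C\log T$ levels have any. Hence $|\mathcal A_\tau|\le C\gamma\log T/\tau$ for every shift. Substituting this into Theorem 2(a) gives the result. ∎

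### 4.1 Proof of Lemma 1, local decomposition of the kernel

Fix a non-zero, non-negative, smooth radial function $U$ on $\mathbb R^{d+1}$, supported in the unit ball. Its Fourier transform is $V(\|\cdot\|)$, where $V$ is real, decreases rapidly and has $V(0)>0$. For $t>0$ and $z\in\mathbb R^d$, define
$$u_t(x)=\int_{\mathbb R}U(x,y)\cos(ty/\ell)\,dy,\qquad\psi_{t,z}(x)=u_t\big((x-z)/t\big).$$
The functions $\psi_{t,z}$ are uniformly bounded and supported within distance $t$ of $z$. Moreover, $\hat u_t(t\omega)=V(t\langle\omega\rangle)$. The kernel
$$k^{(a)}(x,y)=c_*\int_0^a\!\!\int_{\mathbb R^d}\psi_{t,z}(x)\psi_{t,z}(y)\,dz\;t^{2\nu-d-1}dt$$
therefore has spectral density proportional to
$$\int_0^at^{2\nu+d-1}V(t\langle\omega\rangle)^2dt=\langle\omega\rangle^{-2\nu-d}\int_0^{a\langle\omega\rangle}s^{2\nu+d-1}V(s)^2ds.\tag{3}$$
We can thus choose $c_*$ so that $k^{(\infty)}=k$. Since $V(0)>0$, for $a\le1$ the density of $k^{(a)}$ is at least $c(a^{-1}+\|\omega\|)^{-2\nu-d}$.

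Let $k_Q$ be the part of the integral with $z\in Q$ and $\rho_Q/2<t\le\rho_Q$, and let $k_*=k-k^{(1)}$. These kernels sum to $k$, and $k_Q$ has the required support.

The mixing measure of $k_Q$ has mass at most $C\rho_Q^{2\nu}$. Since $\hat u_t$ decreases rapidly, uniformly in $t$, each function in this mixture satisfies
$$\|\psi_{t,z}\|^2_{k^{(\rho_Q/2)}}\le Ct^d\int|\hat u_t(\omega)|^2\Big(\frac{1+\|\omega\|}{t}\Big)^{2\nu+d}d\omega\le C\rho_Q^{-2\nu}.$$
The two bounds in (1) now give
$$\gamma^A\big(k_Q\mid k^{(\rho_Q/2)}\big)\le C\min\{1,N_{A\cap3Q}\rho_Q^{2\nu}\}.\tag{4}$$

By (3), the spectral density of $k_*$ is bounded and rapidly decreasing. Let $\chi$ be a smooth, compactly supported function equal to one on $\mathcal X$. On $\mathcal X$, the kernel $k_*$ is the mixture of the functions $\chi(x)e^{\mathrm i\omega\cdot x}$ under that density. Their squared norms for $k^{(1)}$ are at most $C(1+\|\omega\|)^{2\nu+d}$, so (1) gives $\gamma^A(k_*\mid k^{(1)})\le C$.

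Remove $k_*$ from $k$, and then remove the $k_Q$ with $Q\in\mathcal Q$ one at a time, from coarse to fine. Only finitely many at each level are non-zero on $\mathcal X$. When $k_Q$ is removed, all finer pieces are still present, so the remainder dominates $k^{(\rho_Q/2)}$. The drop in information gain is therefore bounded by (4). Sum the drops and pass to the limit. ∎

### 4.2 Proof of Lemma 2, bound on the number of split cubes

Let $W_Q=N_Q\rho_Q^{2\nu}$ and $k_x=k(x,\cdot)$. For $Q\in\mathcal T$, put
$$v_Q=\rho_Q^{-\nu}N_Q^{-1}\sum_{x_t\in Q}k_{x_t}.$$
By Cauchy–Schwarz, $v_Q\otimes v_Q\preceq W_Q^{-1}\sum_{x_t\in Q}k_{x_t}\otimes k_{x_t}$.

The cubes of $\mathcal T$ containing a given point form a chain. Along it, $W_Q$ exceeds one and grows by a factor of at least $4^\nu$ from child to parent. The sum of $W_Q^{-1}$ along the chain is thus at most $C$, and so
$$\log\det\Big(I+\sum_{Q\in\mathcal T}v_Q\otimes v_Q\Big)\le\log\det(I+CK)\le C\gamma.\tag{5}$$

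Order $\mathcal T$ from coarse to fine, and let $M_Q=I+\sum_{Q'\text{ before }Q}v_{Q'}\otimes v_{Q'}$. By the matrix determinant lemma, the left side of (5) equals
$$\sum_{Q\in\mathcal T}\log\big(1+\langle v_Q,M_Q^{-1}v_Q\rangle\big).$$
It suffices to bound each inner product below by a constant.

Rescale a fixed smooth bump to obtain a function $f$ supported in $3Q$, with $0\le f\le\rho_Q^\nu$ and $f=\rho_Q^\nu$ on $Q$. The Fourier formula for the norm gives $\|f\|_k\le C$, and $\langle v_Q,f\rangle=1$. If $\rho_{Q'}=2^i\rho_Q$ with $i\ge0$, then $|\langle v_{Q'},f\rangle|\le2^{-i\nu}$. For each $i$, this inner product vanishes for all but boundedly many $Q'$. Hence $\langle f,M_Qf\rangle\le C$, and
$$\langle v_Q,M_Q^{-1}v_Q\rangle\ge\frac{\langle v_Q,f\rangle^2}{\langle f,M_Qf\rangle}\ge c.\qquad∎$$

### 4.3 Proof of Lemma 3, cubes cut by a shifted cover

If $A$ cuts $wQ$, then $wQ$ meets $\partial A$. Write $\rho_A=2^i\rho_Q$. For given $A$ and $i$, at most $C_dw^d2^{i(d-1)}$ cubes $Q$ have this property. This bounds the terms with $i\le p$.

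If $i>p$, then $\partial A$ lies in the hyperplanes of the shifted grid of side $2^p\rho_Q\le1$. The fixed cube $wQ$ meets these hyperplanes with probability at most $dw2^{-p}$, and this event does not involve the choice of cover. Also, $wQ$ meets at most $(w+2)^d$ elements of side at least $\rho_Q$. Multiplying these bounds by $q_Q$ and summing over $Q$ completes the proof. ∎

## 5 Matching examples

**A regular grid.** *Proof of Theorem 2(b).* Place $N=\lceil R^{2\nu}\rceil$ points at each $a/R$, for $a\in\{0,\dots,R-1\}^d$. Theorem 1 gives $\gamma\asymp R^d$.

Let $Y_a$ be the sum of the observations at $a/R$, divided by $\sqrt N$, and let $q=\lceil\nu+d/2\rceil$. Let $Z_a$ be the $q$th difference of $Y_a,Y_{a+e_d},\dots,Y_{a+qe_d}$, normalised to have unit noise variance. Keep those $a$ for which $q+1$ divides $a_d$ and all $q+1$ locations belong to the design and to one cover element.

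The retained differences use disjoint observations. Their covariance is therefore $I+G$, where
$$G_{ab}=c_R\int|1-e^{\mathrm i\omega_d}|^{2q}\big((R\ell)^{-2}+\|\omega\|^2\big)^{-\nu-d/2}e^{\mathrm i\omega\cdot(a-b)}d\omega,\qquad c_R\asymp1.$$
The density here is at most $C\min\{1,\|\omega\|^{-2\nu-d}\}$. Its periodisation is thus bounded, and $\|G\|\le C$.

For $s>0$, the integral $\int(s^2+\omega_1^2)^{-\nu-d/2}\cos\omega_1\,d\omega_1$ is continuous in $s$. It is also positive, being a one-dimensional Matérn covariance. Integrating over $\omega_1$ first and restricting the other coordinates to $[1,2]$ gives $G_{a,a+e_1}\ge c$.

Along each coordinate, the design crosses $2^j-1$ or $2^j$ boundaries of the cover. For $2^j\le cR$, at least $c2^jR^{d-1}$ retained pairs $(a,a+e_1)$ therefore lie in different elements.

Let $G_0$ be the block diagonal part of $G$. Apply data processing, and expand the log-determinant to second order about $G_0$, where the linear term vanishes. This gives
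$$\mathcal E(\mathcal A)\ge\frac12\log\frac{\det(I+G_0)}{\det(I+G)}\ge\frac{\|G-G_0\|_F^2}{4(1+\|G\|)^2}\ge c2^jR^{d-1}.\qquad∎$$

**A chain of clusters.** *Proof of Theorem 3(b).* Let $n=\lfloor c_1\log T\rfloor$ for a small constant $c_1$. The design has two parts.

The *chain* has $\lceil16^{\nu i}\rceil$ points at $z_i=4^{-i}(1,\dots,1)$, for $i=1,\dots,n$. The cubes containing the origin contribute at most $C\log T$ to its sum $S^0$. The point $z_i$ lies outside those cubes only at levels $l\ge2i$, where it contributes at most $C$ in total. By Theorem 1, the chain has information gain at most $C\log T$.

The *core* lies in $[0,4^{-n-1})^d$. Divide this cube into $R^d$ dyadic cubes of a common side $\rho$, and place $\lceil\rho^{-2\nu}\rceil$ points in each. For the core, $R^d\le S^0\le C(R^d+\log T)$. We can thus choose $R^d\asymp\tau$ so that its information gain exceeds $\tau$. For small $c_1$ and large $T$, the whole design has at most $T$ points, and $\gamma\le C\tau$.

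Let $E_i$ be the event that $[0,4^{-i-1}]^d$ lies in one cube of $\mathcal D_{2i}^\xi$. It has probability $(3/4)^d$. On $E_i$, that cube contains the core, so it and its ancestors are split. It contains $z_{i+1},\dots,z_n$ but not $z_i$. The points $z_i$ for which $E_i$ occurs therefore lie in distinct cover elements.

Keep the cover and delete the observations in the core. By data processing,
$$\mathbb E\,\mathcal E(\mathcal A_\tau)\ge(3/4)^d\sum_{i=1}^n\tfrac12\log16^{\nu i}-C\log T\ge c\log^2T\ge c\gamma\log^2T/\tau.\qquad∎$$

For $\tau\asymp\log T$, both $\gamma$ and $|\mathcal A_\tau|$ are $O(\log T)$ in this example. The second term of Theorem 2(a) is therefore also attained.

**Two clusters.** Raising the threshold of the count rule to any $\theta\in[1,\sqrt T]$ does not make the excess negligible. For large $T$, place $n=\lfloor T/2\rfloor$ points at each of $0$ and $re_1$, where $r=(2\theta/n)^{1/(2\nu)}$. Every cube containing both locations is split. Since $1-k(0,re_1)\le Cr^{\min\{\nu,1\}}$, for every shift the excess is
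$$-\tfrac12\log\Big(1-\frac{n^2k(0,re_1)^2}{(1+n)^2}\Big)\ge c\log T\ge c\gamma.$$

## 6 Related work

*Information gain.* The worst-case bound of Janz et al. (2020) was improved by Vakili et al. (2021) and made sharp by Janz et al. (2026). Wang (2026) gives a worst-case bound for inputs in a small ball. Vakili and Olkhovskaya (2023) and Maran and Szepesvári (2026) use count-based covers for reinforcement learning and for misspecified bandits. None of these results controls the excess.

*Spectral theory.* Splitting cubes according to their mass times a power of their side goes back to Birman and Solomyak (1967). Kesseböhmer and Niemann (2022) use such partitions to identify the spectral exponents of general measures. Theorem 1 is a finite-sample, two-sided counterpart for the log-determinant, and is the closest of our results to known ones.

*Area laws.* Surface terms are classical for translation-invariant operators on regular domains (Widom, 1960). Area laws for mutual information are known for lattice systems with local interactions (Wolf et al., 2008) and for Gaussian fields on regions (Schröfl and Floerchinger, 2023). Our exponent also appears in geometric separator theorems (Miller et al., 1997). We know of no earlier area law that holds for arbitrary noisy designs, with their information gain in the role of volume. The representation in Section 4.1 is a finite-range decomposition of the kind constructed by Bauerschmidt (2013), and the random shift follows Arora (1998).

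*Local approximations.* Independent blocks have been studied for parameter estimation (Caragea and Smith, 2006) and for posterior contraction (Szabó et al., 2023). Sparse Cholesky factorisations can achieve a much smaller divergence under regularity conditions (Schäfer et al., 2021), but they retain dependence between regions.

## 7 Discussion

We have shown that Matérn information gain behaves like a volume on every design, and that the cost of partitioning behaves like a surface area. This gives a precise advantage to splitting by actual information gain. We do not claim a better worst-case bandit regret rate.

Our bounds on the excess require a design that is independent of the shift. It remains open whether they hold along the trajectory of a bandit algorithm that uses the same cover. We have also not optimised the exponent in Theorem 4(a).

## A Proving Theorem 4, isotropic kernels

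Constants now depend only on $d$. We write $P$ for a quantity at most $(L/\eta)^C$, which may change between lines and never depends on $\tau$.

We use two standard Fourier estimates. The transform of the unit ball in $\mathbb R^d$ is $O(\|x\|^{-(d+1)/2})$. The transform $\Omega_D(\|x\|)$ of the uniform distribution on the unit sphere of $\mathbb R^D$ is $O(\|x\|^{-(D-1)/2})$.

Translating a spectral measure conjugates the kernel matrix by a diagonal unitary, and so preserves information gain. Also, for $G\succeq0$ and $0\le\theta\le1$,
$$\log\det(I+G)\ge\theta\operatorname{tr}G-\tfrac12\theta^2\operatorname{tr}G^2.\tag{6}$$

**Lemma 4.** *Let $Q$ be a cube and $b\ge1$. Suppose the spectral measure of a stationary kernel $h$ has mass at most $a\le1$, and mass at most $1/T$ outside some ball of radius $b/\rho_Q$. Then*
$$\gamma^Q(h)\le C(b+\log T)^{d+1}\min\{1,aN_Q\}.$$

*Proof.* Translate the ball to the origin and let $n=\lceil2\sqrt d\,b+\log T\rceil$. For $\omega$ in the ball, Taylor expansion approximates $e^{\mathrm i\omega\cdot x}$ on $Q$ by a polynomial of degree less than $n$, with error at most $(\sqrt d\,b/2)^n/n!\le1/T$.

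Let $\Pi$ project onto the vectors of values of such polynomials at the design points in $Q$. Its rank is at most $n^d$, and $\operatorname{tr}((I-\Pi)H^Q)\le2$. Fischer's inequality gives $2\gamma^Q(h)\le n^d\log(1+T)+2$. Combine this with $2\gamma^Q(h)\le\operatorname{tr}H^Q\le aN_Q$. ∎

Under the hypothesis of Theorem 4(a), Schoenberg's (1938) theorem gives $\kappa(s)=\int\Omega_{d+1}(rs)F(dr)$ for a probability measure $F$ on $[0,\infty)$. The uniform distribution on the unit sphere of $\mathbb R^{d+1}$ projects to the density
$$\phi(\omega)=\phi_0(1-\|\omega\|^2)^{-1/2}\,1\{\|\omega\|<1\}$$
on $\mathbb R^d$. For an integrable $\chi\ge0$, define the kernel
$$[\chi]_l(x,y)=\int_{(2^{l-1},2^l]}\int\chi(\omega)e^{\mathrm ir\omega\cdot(x-y)}d\omega\,F(dr),$$
and put $a_l=F((2^{l-1},2^l])$. Then
$$k=k_0+\bar k+k_\infty,\qquad\bar k=\sum_{l=1}^J[\phi]_l,$$
where $k_0$ comes from $r\le1$ and $k_\infty$ from $r>2^J$.

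Since $\sup_{s\ge1}\Omega_{d+1}(s)<1$, the definition of $J$ gives $F((2^J,\infty))\le C/T$. The trace bound and Lemma 4 then give, for every cube $A$ of side at most two,
$$\gamma^A(k_0+k_\infty)\le P.\tag{7}$$

The density $\phi$ is singular at the unit sphere, which makes correlations decay slowly. The next lemma shows that frequencies near the sphere carry little information. It applies, in frequency, the fact that the conditional entropy of a stationary sequence is at most its average entropy.

**Lemma 5.** *Let $\bar k_s=\sum_{l=1}^J[\phi\,1\{\|\omega\|\le1-s\}]_l$. For every design and $0<\delta\le1/16$,*
$$\gamma(\bar k)\le\gamma(\bar k_\delta)+CJ\sqrt\delta\,\gamma(\bar k).$$

*Proof.* Fix $0<s\le\delta$, a level $l$ and a unit vector $\zeta$. Let
$$E=\{\omega:1-s<\|\omega\|<1,\ \omega\cdot\zeta\ge1/2\}.$$
For $\omega\in E$ and $4s\le\mu\le1/2$, we have $\|\omega-\mu\zeta\|^2\le1-\mu/2\le(1-s)^2$. Thus $E-\mu\zeta$ lies in the ball of radius $1-s$ and is disjoint from $E$.

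Let $n=\lfloor1/(16s)\rfloor$ and $h_0=\phi_0[1_E]_l$. Let $h_i$ be $h_0$ with its spectral measure translated by $-4si2^l\zeta$. At scale $r$, this replaces $E$ by $E-i\mu_r\zeta$, where $\mu_r=4s2^l/r\in[4s,8s)$. For $1\le i\le n$, these sets are disjoint and lie in the ball of radius $1-s$. Hence $h_1+\dots+h_n\preceq\bar k_s\preceq\bar k$. Telescoping and then translating frequencies,
$$\gamma(\bar k)\ge\sum_{i=1}^n\gamma(h_i\mid h_{i+1}+\dots+h_n)=\sum_{i=1}^n\gamma(h_0\mid h_1+\dots+h_{n-i})\ge n\,\gamma(h_0\mid\bar k_s).$$

Boundedly many sets $E$ cover the shell $1-s<\|\omega\|\le1-s/2$, on which $\phi\le Cs^{-1/2}\phi_0$. Summing over these sets and over $l$ gives
$$\gamma(\bar k_{s/2})-\gamma(\bar k_s)\le CJs^{-1/2}\gamma(\bar k)/n\le CJ\sqrt s\,\gamma(\bar k).$$
Finally, sum over $s=\delta,\delta/2,\dots$. ∎

*Proof of Theorem 4(a).* We may assume $\gamma>\tau$. We bound the size of the cover, smooth the spectrum, and then localise.

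*Size of the cover.* Let $S_l^\xi=\sum_{Q\in\mathcal D_l^\xi}\min\{1,a_lN_Q\}$. The kernel $h=\phi_0[1\{\|\omega\|<1\}]_l\preceq k$ satisfies
$$h(x,x)=ca_l,\qquad|h(x,y)|^2\le Ca_l^2(1+2^l\|x-y\|)^{-d-1}.$$
If $a_l>0$, let $W\preceq I$ be diagonal, with entry $\min\{1,1/(a_lN_Q)\}$ at each design point in $Q\in\mathcal D_l^\xi$. Put $G=W^{1/2}HW^{1/2}$. Then $\operatorname{tr}G=cS_l^\xi$, and $\operatorname{tr}G^2\le CS_l^\xi$ because $(1+\|z\|)^{-d-1}$ is summable over $\mathbb Z^d$. Since $\log\det(I+G)\le2\gamma$, inequality (6) with a small constant $\theta$ gives
$$S_l^\xi\le C\gamma.\tag{8}$$

For $A\in\mathcal D^\xi_j$, subadditivity, (7) and Lemma 4 give
$$\gamma^A\le P+P\sum_{j<l\le J}\ \sum_{Q\in\mathcal D_l^\xi,\,Q\subset A}\min\{1,a_lN_Q\}.$$
Take $\tau\ge2P$. Then no cube of level $J$ is split, and by (8) each earlier level has at most $P\gamma/\tau$ split cubes. Thus $|\mathcal A_\tau|\le m:=P\gamma/\tau$ for every shift.

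*Smoothing.* Let $\delta=c(\eta/J)^2$, $n=\lceil2\log T\rceil$ and $\sigma=\delta^2/(4n\sqrt d)$. Let $\pi$ be the $n$-fold convolution of the uniform density on $[-\sigma,\sigma]^d$, which is supported within distance $\delta^2/4$ of the origin. Put
$$v=(1-\delta)\big(\sqrt\phi\,1\{\|\omega\|\le1-\delta/2\}\big)*\pi.$$
If $\|\omega\|\le1-\delta/2$ and $\|\omega'-\omega\|\le\delta^2/4$, the ratio $(1-\|\omega'\|^2)/(1-\|\omega\|^2)$ lies in $[1-\delta,1+\delta]$. It follows that
$$(1-\delta)^3\phi\,1\{\|\omega\|\le1-\delta\}\le v^2\le\phi.$$
The kernel $g=\sum_{l=1}^J[v^2]_l$ therefore satisfies $(1-\delta)^3\bar k_\delta\preceq g\preceq k$. For $c$ small enough, Lemma 5 and (7) give, for every cover element,
$$\gamma^A\le(1+\eta)\gamma^A(g)+P.\tag{9}$$

*Localisation.* Let $u$ be the unitary inverse Fourier transform of $v$. It is real, and it is the product of a function of $L^2$ norm at most one with $\prod_i(\sin(\sigma z_i)/(\sigma z_i))^n$. Its truncation $\tilde u$ to $\|z\|_\infty\le e/\sigma$ thus satisfies $\|u-\tilde u\|_2\le e^{-n}\le T^{-2}$. For $Q\in\mathcal D_l$ with $1\le l\le J$, define
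$$g_Q(x,y)=\int_{(2^{l-1},2^l]}\int_Qr^d\,\tilde u(r(x-z))\,\tilde u(r(y-z))\,dz\,F(dr),$$
and let $\tilde g=\sum_Qg_Q$.

With $u$ in place of $\tilde u$, this sum would equal $g$, so $|g-\tilde g|\le2T^{-2}$ pointwise. The entries of $(I+G)^{-1}$ have modulus at most one for any $G\succeq0$. Differentiating the log-determinant therefore shows that replacing $g$ by $\tilde g$ changes each of $\gamma(g)$ and $\sum_A\gamma^A(g)$ by at most one.

The kernel $g_Q$ vanishes outside $wQ\times wQ$, where $w=1+4e/\sigma\le P$. It is dominated by the stationary kernel $\sum_{Q'\in\mathcal D_l}g_{Q'}$. That kernel has spectral mass at most $a_l$, of which at most $T^{-4}$ lies outside the ball of radius $2^l$. By Lemma 4 and (8),
$$\gamma^A(g_Q)\le Pq_Q,\qquad q_Q:=\min\{1,a_lN_{wQ}\},\qquad\sum_Qq_Q\le P\gamma.$$

As in the proof of Theorem 2(a), the pieces with $wQ$ inside a single element sum to a block diagonal kernel dominated by $\tilde g$. Subadditivity then gives
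$$\sum_A\gamma^A(\tilde g)\le\gamma(\tilde g)+P\sum_A\ \sum_{Q:\,A\text{ cuts }wQ}q_Q.$$
Each $A$ has at most $CJw^d\le P$ terms with $\rho_Q>\rho_A$. Applying Lemma 3 to the others, the expectation of the last term is at most $P(2^{pd}m+2^{-p}\gamma)$. Choose the least $p\ge0$ with $P2^{-p}\le\eta$. Together with (9), this gives
$$\mathbb E\sum_A\gamma^A\le(1+\eta)^2\gamma+Pm\le(1+3\eta+P/\tau)\gamma.$$
Taking $\tau\ge P/\eta$ and replacing $\eta$ by $\eta/4$ completes the proof. ∎

*Proof of Theorem 4(b).* Let $\kappa(s)=\Omega_d(Rs)$, and take the design $\{a/R:a\in\{0,\dots,R-1\}^d\}$. Since $1-\kappa(s)\le(Rs)^2/2$, we have $L\le C\log T$.

The spectral measure lies on a sphere of radius $R$, which can be divided into $CR^{d-1}$ pieces, each inside a unit ball. Lemma 4 and subadditivity give $\gamma\le CR^{d-1}\log^{d+1}T$.

Suppose $A$ contains $n\ge1$ design points. Then $\operatorname{tr}K^A=n$. The sum of $(1+\|z\|)^{-(d-1)}$ over any $n$ distinct points of $\mathbb Z^d$ is at most $Cn^{1/d}$, so $\operatorname{tr}(K^A)^2\le Cn^{1+1/d}$. Inequality (6) with $\theta=cn^{-1/d}$ gives $\gamma^A\ge cn^{1-1/d}$.

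If $\gamma^A\le\tau$, it follows that $n^{1/d}\le C\tau^{1/(d-1)}$, and hence $\gamma^A\ge cn\tau^{-1/(d-1)}$. Summing over the partition gives the result. ∎
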